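# Online Exp-concave Optimization in Linear Space for Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained online optimization of exp-concave losses in $\mathbb R^n$ over $T$ rounds, when the gradients lie in an unknown subspace of dimension $\rho\ll n$. Sketched versions of Online Newton Step attain $O(\rho\log T)$ regret in $O(\rho n)$ space, which is the space needed to write the subspace down. We show that the subspace never has to be stored. Over the Euclidean ball, for $n\ge\widetilde\Omega(\rho^3)$, we obtain the same $O(\rho\log T)$ regret in $O(\rho^{2/3}n)$ space. We also obtain $O(\rho^2\log T)$ regret in $O(n)$ space, the space of gradient descent. The approach extends to regression with data that is only approximately low-dimensional. Over any convex body with a $\nu$-self-concordant barrier, it gives $O(\nu\rho^3\log^3T)$ regret with a state of size $\widetilde O(n+\rho^2)$. For sets given by a linear optimization oracle, it gives dimension-independent logarithmic regret in $O(n)$ space with approximately-feasible decisions.

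## 1 Introduction

In online convex optimization, a learner repeatedly picks a point in a convex set $\mathcal K\subset\mathbb R^n$ and then observes a convex loss. Online Gradient Descent (OGD) stores one vector and has $O(\sqrt T)$ regret (Zinkevich, 2003). For exp-concave losses, Online Newton Step (ONS) reduces the regret to $O(n\log T)$, but stores an $n\times n$ matrix (Hazan et al., 2007).

The standard way to bring ONS to high dimensions is to exploit low-dimensional data. If the gradients approximately span $\rho$ dimensions, the matrix can be replaced by a Frequent Directions sketch of size $O(\rho n)$ (Ghashami et al., 2016). Luo et al. (2016) introduced this idea. Garber and Kretzu (2023) combined it with a linear optimization oracle (LOO) for $\mathcal K$, and Wang et al. (2025) with Euclidean projections.

Within this approach, $\rho n$ cannot be improved. On data of rank $\rho$ the sketch determines the span of the gradients, which has $\rho(n-\rho)$ degrees of freedom. A single random projection does not help either. It reduces the learning problem to $m\approx\rho$ dimensions, but mapping the solution back inflates its norm by about $\sqrt{n/m}$, so the resulting decision is far from feasible.

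Our main contribution is to show that logarithmic regret with feasible decisions does not need this much space. For every compression factor $\Lambda\le\rho$, we give an algorithm over the ball with

$$\text{space }O(\rho n/\Lambda)\qquad\text{and regret }O\big((\rho+\sqrt\rho\,\Lambda^{3/2})\log T\big).$$

A factor of $\rho^{1/3}$ in space is therefore saved with no change in the order of the regret, and the whole factor $\rho$ can be saved while the regret stays logarithmic. To the best of our knowledge, no $o(\sqrt T)$ bound was known for this problem in $o(\rho n)$ space. Table 1 summarizes the results for gradients of rank $\rho$. Theorem 2 treats approximate rank.

| Reference | Feasible set | Space | Regret |
|---|---|---|---|
| Zinkevich (2003) | any, by projection | $n$ | $\sqrt T$ |
| Hazan et al. (2007) | any, by projection | $n^2$ | $\rho\log T$ |
| Wang et al. (2025), after Luo et al. (2016) | any, by projection | $\rho n$ | $\rho\log T$ |
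| Garber and Kretzu (2023), smooth losses | any, by LOO | $\rho n$ | $\widetilde O(\rho^{2/3}T^{2/3})$ |
| Theorem 1 | ball | $\rho^{2/3}n$ | $\rho\log T$ |
| Theorem 1 | ball | $n$ | $\rho^2\log T$ |
| Theorem 3 | any, by $\nu$-barrier | $n+\rho^2\log^2(nT)$ | $\nu\rho^3\log^3T$ |
| Theorem 4 | any, by LOO; $\delta$-feasible decisions | $n$ | $\delta^{-1}\rho^2\log T$ |

*Table 1: Constants are omitted. Theorems 1 and 4 assume $n$ is at least a polynomial in $\rho$, $\log T$ and $1/\delta$.*

On the technical side, we split the rounds into phases. In each phase the learner runs Newton steps inside a fresh random slice of $\mathcal K$ of dimension about $n/\Lambda$. The phase ends when the Lagrange multipliers of the slice constraint exhaust a budget. These multipliers give a noisy estimate of what the slice is missing, and the estimate is used to position the next slice.

The multipliers also contribute a negative regret term. This term is linear in their size, while the cost of the noise is quadratic. The surplus lets the budgets grow geometrically, so there are only $O(\Lambda^2\log T)$ phases. A second idea keeps one Newton sequence running through all phases, which avoids paying $\rho\log T$ for each of them.

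**Other related work.** Newton steps in random subspaces (Gower et al., 2019) and recovery of a solution from a random projection (Zhang et al., 2013) are known offline, where the data can be read again. Pairing an infeasible Newton sequence with a feasible one follows Garber and Kretzu (2023). Theorem 3 uses unbiased estimates in the geometry of a barrier, as in Abernethy et al. (2008). The memory lower bounds of Marsden et al. (2022) and Blanchard (2024) concern problems without low-dimensional structure.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^\top Ax$, $[s]_+=\max\{s,0\}$, and $\mathcal B$ for the unit ball. The letter $C$ denotes a sufficiently large universal constant.

### 2.2 Problem setup: online exp-concave optimization with bounded space

The set $\mathcal K\subseteq R\mathcal B$ is convex and compact. The losses $f_1,\dots,f_T$ are fixed in advance, $\alpha$-exp-concave, and have gradients of norm at most $G$. On round $t$ the learner plays $x_t\in\mathcal K$ and then observes $g_t=\nabla f_t(x_t)$. The regret is

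$$\mathcal R_T=\sum_tf_t(x_t)-\min_{u\in\mathcal K}\sum_tf_t(u).$$

With $\gamma_0=\min\{1/(4GR),\alpha/2\}$, exp-concavity gives (see Wang et al., 2025, Lemma 1)

$$f_t(x_t)-f_t(u)\le r_t-\tfrac{\gamma_0}2r_t^2,\qquad r_t=g_t^\top(x_t-u).\tag{1}$$

**Assumption 1.** All gradients of all losses lie in a subspace $\mathcal U$ of dimension at most $\rho$. The learner knows $\rho$ but not $\mathcal U$.

We assume $T\ge\max\{2,\rho,1/(\alpha GR)\}$, since otherwise our regret bounds are trivial. As in the earlier work in Table 1, arithmetic is exact and space is counted in real numbers. Our count includes all stored randomness.

### 2.3 Random slices and proxies

Fix a power of two $\Lambda\le\rho$. Let $\bar n\in[n,2n)$ be a power of two and set $m=\bar n/\Lambda$. A *sketch* $\Pi\in\mathbb R^{m\times n}$ is obtained from the orthogonal $\bar n\times\bar n$ Hadamard matrix by flipping the signs of its columns at random, then keeping $m$ random rows and the first $n$ columns. It satisfies $\|\Pi\|\le1$, takes $O(n)$ space, and is applied in $O(n\log n)$ time.

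Set $\varepsilon=C\log(nT)\sqrt{\rho\Lambda/n}$. We say that $\Pi$ *embeds* a subspace $V$ if

$$|a^\top(\Lambda\Pi^\top\Pi-I)b|\le\varepsilon\|a\|\|b\|\qquad\text{for all }a,b\in V.$$

**Fact 1** (Tropp, 2011; Boutsidis and Gittens, 2013). If $\varepsilon<1$, then $\Pi$ embeds any fixed subspace of dimension at most $\rho+4$ with probability at least $1-T^{-4}$.

A *slice* is a set $\{h+Ew:\|w\|\le1\}$, where $E$ has at most $m+1$ columns. A vector $w$ of any norm is a *proxy* of $u$ if $h+Ew-u\perp\mathcal U$. Under Assumption 1, the gradients cannot distinguish $u$ from $h+Ew$. Proxies appear only in the analysis.

**Lemma 1.** Let $\varepsilon\le1/4$ and suppose $\Pi$ embeds $V+\mathrm{span}(d)$. Then there is $w\in\mathbb R^m$ with

$$\Pi^\top w-d\perp V,\qquad\|w\|\le2\sqrt\Lambda\|d\|,\qquad\|w-\Lambda\Pi d\|\le2\varepsilon\sqrt\Lambda\|d\|.$$

If $\Pi$ also embeds $V+\mathrm{span}(d,a)$, then $|a^\top(\Pi^\top w-d)|\le2\varepsilon\|d\|\,\mathrm{dist}(a,V)$.

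*Proof.* Let $H=\Lambda\Pi^\top\Pi$ and let $P$ project onto $V$. On $V$ we have $PHP\succeq(1-\varepsilon)I$. Hence some $v\in V$ solves $PHv=P(I-H)d$, and $\|v\|\le\frac43\varepsilon\|d\|$.

Take $w=\Lambda\Pi(d+v)$. Then $P(\Pi^\top w-d)=0$. Both norm bounds follow from $\Lambda\|\Pi x\|\le\sqrt{(1+\varepsilon)\Lambda}\|x\|$, applied to $x=d+v$ and $x=v$. Finally, with $a'=a-Pa$ we have $a^\top(\Pi^\top w-d)=a'^\top(H-I)(d+v)$, which gives the last claim. ∎

### 2.4 Online Newton step with a budgeted constraint

Given $A\succ0$, an affine map $\omega$ and a budget $b>0$, let

$$y^+=\arg\min_{y'}\Big\{c^\top y'+\tfrac12\|y'-y\|_A^2+b\,\big[\|\omega(y')\|-1\big]_+\Big\}.$$

If $L^\top$ is the linear part of $\omega$, optimality gives

$$c+A(y^+-y)+L\xi=0,\tag{2}$$

where $\xi$ is a subgradient of $b[\|\cdot\|-1]_+$ at $\omega(y^+)$. We write $(y^+,\xi)=\mathrm{Step}(y,c,A,\omega,b)$.

**Lemma 2.** The vector $\xi$ is a nonnegative multiple of $\omega(y^+)$, and $\|\xi\|\le b$. If $\|\xi\|<b$, then $\|\omega(y^+)\|\le1$. Moreover, for every $y^*$,

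$$c^\top(y-y^*)\le\tfrac12\|c\|_{A^{-1}}^2+\tfrac12\|y-y^*\|_A^2-\tfrac12\|y^+-y^*\|_A^2+\xi^\top\omega(y^*)-\|\xi\|.$$

*Proof.* The subdifferential of $[\|\cdot\|-1]_+$ at $w$ is $\{0\}$ inside the unit ball, $[0,1]\,w$ on its boundary, and $\{w/\|w\|\}$ outside. This gives the first claims, and also $\xi^\top\omega(y^+)\ge\|\xi\|$. By (2),

$$c^\top(y^+-y^*)=\tfrac12\big(\|y-y^*\|_A^2-\|y^+-y^*\|_A^2-\|y^+-y\|_A^2\big)+\xi^\top\big(\omega(y^*)-\omega(y^+)\big).$$

Now add $c^\top(y-y^+)\le\frac12\|c\|^2_{A^{-1}}+\frac12\|y^+-y\|_A^2$. ∎

## 3 Carrying the Newton Step across Slices

This section describes a single phase. The Newton iterate $y\in\mathbb R^m$ lives in the coordinates of one sketch $S=\sqrt\Lambda\,\Pi_0$, drawn once at the start. It assigns to a gradient $g$ the value $(Sg)^\top y$. The learner plays a point of the current slice that reproduces these values on the gradients seen in the current phase.

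Write $z_t=E^\top g_t$. The phase keeps a list $\mathcal I$ of rounds whose vectors $z_s$ are linearly independent, and stores $z_s$, $Sg_s$ and $g_s^\top h$ for each $s\in\mathcal I$. Let $\mathcal Z=\mathrm{span}\{z_s:s\in\mathcal I\}$, and let $\omega(y)$ be the unique vector in $\mathcal Z$ with

$$g_s^\top\big(h+E\,\omega(y)\big)=(Sg_s)^\top y\qquad\text{for all }s\in\mathcal I.\tag{3}$$

The map $\omega$ is affine. Its linear part is $L^\top$, where $Lz_s=Sg_s$ for $s\in\mathcal I$ and $L=0$ on $\mathcal Z^\perp$.

> **Algorithm 1: One phase with a persistent Newton state**
>
> *Kept between phases:* $S$, the iterate $y$ (initially $0$), and $A$ (initially $(G/R)I$).
>
> *Input:* slice $(h,E)$, budget $\tau$, parameter $\gamma$. Set $\mathcal I=\emptyset$ and $b=\tau$. On each round $t$:
>
> 1. Play $x_t=h+E\,\omega(y)$ and observe $g_t$. Set $c_t=Lz_t$ and $A\gets A+\gamma c_tc_t^\top$.
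> 2. Let $z_t^\perp$ be the component of $z_t$ orthogonal to $\mathcal Z$. If it is nonzero, add $t$ to $\mathcal I$ and update $\mathcal Z,\omega,L$.
> 3. Set $(y,\xi_t)\gets\mathrm{Step}(y,c_t,A,\omega,b)$ and $b\gets b-\|\xi_t\|$.
> 4. If $b=0$ or $t=T$, end the phase.
>
> *Output:* $q=\sum_t\xi_t-o$ and $p=\sum_t\|\xi_t\|+\|o\|$, where $o=\sum_tz_t^\perp$ and the sums run over the phase.

By Lemma 2, every played point lies in the slice. We always have $\|q\|\le p\le\tau+\|o\|$, and $p=\tau+\|o\|$ in every phase except possibly the last. We index phases by $j=1,\dots,J$.

**Lemma 3.** Suppose Assumption 1 holds, $\gamma\le\gamma_0/2$, $\varepsilon\le1/4$, and $\Pi_0$ embeds $\mathcal U$. Suppose $\|z_t\|\le Z$ for all $t$, and $\|E_j^\top g\|\ge\|E_j\|\|g\|/(2\sqrt\Lambda)$ for all $j$ and all $g\in\mathcal U$. If $w_j$ is a proxy of $u\in\mathcal K$ in phase $j$, then

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le2GR+\frac\rho{2\gamma}\log(1+2\Lambda T)+\sum_j\Big(q_j^\top w_j-p_j+\|o_j\|+\gamma Z^2\|w_j\|^2\Big).$$

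*Proof.* Since $\|Sg\|\ge\|g\|/2$ on $\mathcal U$, there is $y^*$ with $\|y^*\|\le2R$ and $(Sg)^\top y^*=g^\top u$ for all $g\in\mathcal U$. The proxy $w_j$ solves (3) for $y=y^*$. Hence, throughout phase $j$, $\omega(y^*)$ is the projection of $w_j$ onto the current $\mathcal Z$.

Let $y_t$ be the iterate at the start of round $t$, and put $\hat r_t=c_t^\top(y_t-y^*)$. With $\omega$ as it stands in step 1,

$$\hat r_t=z_t^\top\big(\omega(y_t)-\omega(y^*)\big)=r_t+s_t,\qquad s_t=w_j^\top z_t^\perp.$$

With $\omega$ as it stands in step 3, we have $\xi_t\in\mathcal Z$, so $\xi_t^\top\omega(y^*)=\xi_t^\top w_j$.

Let $A_t$ be the matrix used on round $t$. Sum Lemma 2 over all $T$ rounds, using $A_t=A_{t-1}+\gamma c_tc_t^\top$:

$$\sum_t\big(\hat r_t-\tfrac\gamma2\hat r_t^2\big)\le2GR+\tfrac12\sum_t\|c_t\|^2_{A_t^{-1}}+\sum_j\sum_{t\in\text{phase }j}\big(\xi_t^\top w_j-\|\xi_t\|\big).$$

Each $c_t$ equals $Sg$ for some $g\in\mathcal U$ such that $E_j^\top g$ is a projection of $z_t$. Thus $\|g\|\le2\sqrt\Lambda G$ and $\|c_t\|\le4\sqrt\Lambda G$. The $c_t$ span at most $\rho$ dimensions. The inequality $\mathrm{Tr}(A^{-1}(A-A'))\le\log(\det A/\det A')$ and the bound $\gamma\le1/(8GR)$ then give

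$$\sum_t\|c_t\|^2_{A_t^{-1}}\le\frac\rho\gamma\log(1+2\Lambda T).$$

By (1) and $\hat r_t^2\le2r_t^2+2s_t^2$,

$$f_t(x_t)-f_t(u)\le r_t-\gamma r_t^2\le\hat r_t-\tfrac\gamma2\hat r_t^2-s_t+\gamma s_t^2.$$

Within phase $j$ the vectors $z_t^\perp$ are pairwise orthogonal, so $\sum_ts_t^2\le Z^2\|w_j\|^2$. Also $\sum_ts_t=o_j^\top w_j$. The definitions of $q_j$ and $p_j$ complete the proof. ∎

## 4 Online Newton Step in Linear Space

It remains to choose slices and budgets so that $\sum_j(q_j^\top w_j-p_j)$ is small and there are few phases. For $\mathcal K=R\mathcal B$, one vector and one scalar are enough to do this.

> **Algorithm 2: Choosing slices of the ball**
>
> *Input:* first budget $\tau_1$. Set $\kappa=1/(32\Lambda^2)$, $\theta_1=0$ and $W_1=8\Lambda^2\tau_1$. For $j=1,2,\dots$:
>
> 1. Let $e_j$ be a unit vector with $\theta_j=\|\theta_j\|e_j$, and let $P_j=I-e_je_j^\top$. Draw a fresh sketch $\Pi_j$.
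> 2. Run a phase with $h=0$, $E_j=R\,[\,e_j,\ P_j\Pi_j^\top]$ and budget $\tau_j=4\kappa W_j$. Write its output as $p_j$ and $q_j=(q^0,q')\in\mathbb R\times\mathbb R^m$.
> 3. Set $\theta_{j+1}=(1-\kappa)\theta_j+q^0e_j+\Lambda P_j\Pi_j^\top q'$ and $W_{j+1}=(1-\kappa)W_j+(p_j+|q^0|)/2$.

Since $\|E_j\|\le R$, every slice is feasible. If $p_j\ge\tau_j$, step 3 gives

$$\tau_{j+1}\ge(1+\kappa)\tau_j.\tag{4}$$

**Lemma 4.** Let $\varepsilon\sqrt\Lambda\le1/8$, and suppose $\|q_j\|\le p_j\le2\tau_j$ for all $j$. Fix $u\in R\mathcal B$. Let $V_j\supseteq\mathcal U+\mathrm{span}(e_j)$ be subspaces such that $\Pi_j$ embeds $V_j+\mathrm{span}(u)$. Let $w'_j$ be given by Lemma 1 for $V_j$ and $d_j=P_ju/R$, and set $w_j=(e_j^\top u/R,\ w_j')$. Then

$$E_jw_j-u=R(\Pi_j^\top w_j'-d_j)\perp V_j,\qquad\|w_j\|^2\le4\Lambda,\qquad\sum_j(q_j^\top w_j-p_j)\le8\Lambda^2\tau_1.$$

*Proof.* Since $e_j\in V_j$ and $d_j\perp e_j$, we have $\Pi_j^\top w_j'\perp e_j$. The first two claims now follow from Lemma 1.

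Fix $j$ and put $D=p_j-|q^0|\ge0$. Then

$$\|q'\|^2\le p_j^2-(q^0)^2\le2p_jD\le16\kappa W_jD.\tag{5}$$

We first show by induction that $\|\theta_j\|\le W_j$. Let $X=(1-\kappa)W_j+|q^0|\ge W_j/2$. By (5) and $16\kappa\Lambda^2=1/2$,

$$\|\theta_{j+1}\|^2\le X^2+\Lambda^2\|q'\|^2\le X^2+XD\le(X+D/2)^2=W_{j+1}^2.$$

Let $v=u/R$ and $\Phi_j=W_j-\theta_j^\top v\ge0$. Since $\Phi_j\ge W_j(1-|e_j^\top v|)$,

$$\|d_j\|^2\le1-(e_j^\top v)^2\le2\Phi_j/W_j.\tag{6}$$

Put $\tilde q=q^0e_j+\Lambda P_j\Pi_j^\top q'$. By Lemma 1, (5) and (6),

$$q_j^\top w_j-\tilde q^\top v=q'^\top(w_j'-\Lambda\Pi_jd_j)\le\tfrac14\|q'\|\|d_j\|\le\sqrt{2\kappa D\Phi_j}\le\tfrac D2+\kappa\Phi_j.$$

Step 3 gives $\Phi_j-\Phi_{j+1}=\tilde q^\top v-p_j+D/2+\kappa\Phi_j$. Therefore $q_j^\top w_j-p_j\le\Phi_j-\Phi_{j+1}$, and the sum over $j$ is at most $\Phi_1=W_1$. ∎

We can now state the main result.

**Theorem 1.** Let $\mathcal K=R\mathcal B$, let Assumption 1 hold, and let $n\ge64C^2\Lambda^2\rho\log^2(nT)$. Run Algorithm 2 with phases given by Algorithm 1, and with

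$$\tau_1=4GR\sqrt{\rho/\Lambda},\qquad\gamma=\min\Big\{\frac{\gamma_0}2,\ \frac{\sqrt{\rho/\Lambda^3}}{GR}\Big\}.$$

All decisions are feasible, the space is $O(\rho n/\Lambda)$, and with probability at least $1-1/T$,

$$\mathcal R_T=O\Big(\big((GR+\alpha^{-1})\rho+GR\sqrt\rho\,\Lambda^{3/2}\big)\log T\Big).$$

*Proof.* Let $u$ be the best fixed point and $V_j=\mathcal U+\mathrm{span}(e_j)$. Each $\Pi_j$ is independent of $e_j$. By Fact 1, with probability at least $1-1/T$, the sketch $\Pi_0$ embeds $\mathcal U$ and every $\Pi_j$ embeds $V_j+\mathrm{span}(u)$. We work on this event. For $g\in\mathcal U$,

$$\|E_j^\top g\|^2=R^2\big((e_j^\top g)^2+\|\Pi_jP_jg\|^2\big)\ge R^2\|g\|^2/(4\Lambda),$$

so Lemma 3 applies with $Z=GR$.

*Bounding $o_j$.* Write $z_t=(z_t^0,z_t')$. Then $|z_t^0|\le GR$ and $\|z_t'\|\le\zeta:=GR\sqrt{9/(8\Lambda)}$. Call round $t$ a *record* if $|z_t^0|$ is nonzero and exceeds twice every earlier value in its phase. Over the records, $\sum(z^0_t)^2\le\frac43G^2R^2$.

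On any other round, either $z_t^0=0$, or $z_t^0$ can be cancelled by an earlier $z_s$ with a coefficient of size at most $2$. In both cases $\|z_t^\perp\|\le3\zeta$. At most $\rho$ of the $z_t^\perp$ are nonzero, and they are orthogonal. Hence

$$\|o_j\|^2\le\tfrac43G^2R^2+9\rho\zeta^2\le\tau_1^2.$$

The budgets increase by (4), so $p_j\le2\tau_j$ and Lemma 4 applies.

*Counting phases.* Apply Lemma 3 to the comparator $0$, with proxies $0$. Its left side is at least $-GRT$, so

$$\sum_{j<J}\tau_j\le GR(T+2)+\frac\rho{2\gamma}\log(1+2\Lambda T)\le GR\cdot T^{O(1)}.$$

Since $\tau_1\ge GR$, (4) gives $J=O(\Lambda^2\log T)$.

*Regret.* Lemmas 3 and 4 give

$$\mathcal R_T\le2GR+\frac\rho{2\gamma}\log(1+2\Lambda T)+8\Lambda^2\tau_1+J\big(\tau_1+4\gamma\Lambda G^2R^2\big).$$

Substituting the parameters proves the bound.

*Space.* The vectors $\theta_j,x_t,g_t$ and the two live sketches take $O(n)$ space. The matrix $E_j$ is never formed. The list $\mathcal I$ has at most $\rho$ entries, each of size $O(m)$. The iterate $y$ and the ranges of $L$ and $A-(G/R)I$ lie in the span of the vectors $Sg_t$, which has dimension at most $\rho$. We store them in a basis of this span, which makes step 3 of Algorithm 1 a problem in at most $\rho$ variables. The total is $O(n+\rho m)$. ∎

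Taking $\Lambda\approx\rho^{1/3}$ gives the regret of sketched ONS in $O(\rho^{2/3}n)$ space. Taking $\Lambda\approx\rho$ gives $O(\rho^2\log T)$ regret in $O(n)$ space. The losses need not be smooth, and gradients are evaluated only at the played points.

## 5 Leveraging Frequent Directions for Approximately Low-dimensional Data

Algorithm 1 relies on exact linear dependence. We now show that the saving in space survives without it.

**Assumption 2.** The losses are $f_t(x)=\ell_t(a_t^\top x)$ with $\|a_t\|\le1$. On $[-R,R]$, each $\ell_t$ is $\alpha$-exp-concave, $G$-Lipschitz and $\beta$-smooth. For a known $\Omega$ and some subspace $\mathcal U$ of dimension $\rho$, we have $\sum_t\mathrm{dist}(a_t,\mathcal U)^2\le\Omega$.

Equivalently, $\Omega$ bounds the sum of all but the top $\rho$ eigenvalues of $\sum_ta_ta_t^\top$. The learner still chooses $x_t$ before seeing anything about $a_t$.

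> **Algorithm 3: One phase with Frequent Directions**
>
> *Input:* slice $(h,E)$, budget $\tau$, parameters $\gamma,\lambda$. Set $k=\rho+1$, $y=0$, $F=0$ and $b=\tau$. On each round $t$:
>
> 1. Play $x_t=h+Ey$, observe $g_t$, and set $z_t=E^\top g_t$.
> 2. Add $z_tz_t^\top$ to $F$. Subtract its $2k$-th largest eigenvalue (zero if there is none) from each of its top $2k$ eigenvalues.
> 3. Set $(y,\xi_t)\gets\mathrm{Step}(y,z_t,\lambda I+\gamma F,\mathrm{id},b)$ and $b\gets b-\|\xi_t\|$.
> 4. If $b=0$ or $t=T$, end the phase.
>
> *Output:* $q=\sum_t\xi_t+\lambda y$ and $p=\sum_t\|\xi_t\|+\lambda\|y\|$.

The matrix $F$ has rank at most $2k$ and is stored in factored form, in $O(\rho m)$ space. The next lemma is proved in Appendix A.

**Lemma 5.** Suppose $\|z_t\|\le Z\le\lambda$ and $\gamma Z\le1$. Let $\Delta=\min_{\dim Y\le k}\sum_t\mathrm{dist}(z_t,Y)^2$, where the sum runs over the phase. For every $w$, with $\tilde r_t=g_t^\top(x_t-h-Ew)$,

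$$\sum_t\big(\tilde r_t-\tfrac\gamma2\tilde r_t^2\big)\le q^\top w-p+\frac\lambda2+\frac k\gamma\log(1+T)+\frac\Delta\lambda.$$

Moreover, $\|q\|\le p\le\tau+3\lambda$ and $q\in\mathrm{span}\{z_t\}$. The budget can be exhausted only if $\tau\le2ZT$.

**Theorem 2.** Let $\mathcal K=R\mathcal B$, let Assumption 2 hold, and let $n$ be as in Theorem 1. Run Algorithm 2 with phases given by Algorithm 3, and with $\gamma=\gamma_0/4$, $\lambda=GR\max\{1,\sqrt{\Omega/\Lambda^3}\}$ and $\tau_1=3\lambda$. All decisions are feasible, the space is $O(\rho n/\Lambda)$, and with probability at least $1-1/T$,

$$\mathcal R_T=O\Big((GR+\alpha^{-1})\Lambda^2\rho\log^2T+GR\sqrt{\Lambda\Omega}\,\log T+(\beta R^2+GR)\frac{\rho\Lambda\Omega\log^2(nT)}n\Big).$$

The proof is in Appendix B. When $\Omega\le n^2$, this matches the $\rho\log T+\sqrt\Omega$ rate of Luo et al. (2016) up to factors polynomial in $\rho$ and $\log(nT)$. Up to logarithms, this range covers every case in which that rate improves on the $n\log T$ bound of full ONS.

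## 6 General Feasible Sets

Only Algorithm 2 uses the shape of $\mathcal K$. We give two replacements for it, described and analyzed in Appendices C and D. The first keeps exact feasibility by slicing the Dikin ellipsoids of a barrier.

**Theorem 3.** Let Assumption 1 hold, and let $\phi$ be a $\nu$-self-concordant barrier for the convex body $\mathcal K$. There is an algorithm with feasible decisions and

$$\mathbb E\,\mathcal R_T=O\big((GR+\alpha^{-1})\,\nu\rho^3\log^3T\big).$$

It uses $O(n+\rho^2\log^2(nT))$ space, apart from the workspace needed to evaluate $\nabla\phi^*$ and to apply a factor of $\nabla^2\phi$ or its inverse.

Every convex body has a barrier with $\nu=O(n)$ (Nesterov and Nemirovskii, 1994). Thus a state of size $\widetilde O(n+\rho^2)$ between rounds always suffices for regret polylogarithmic in $T$. For the standard barriers of the ball, box, simplex and spectrahedron, the workspace is also $O(n)$. Their Hessians differ by rank at most one from a diagonal map or from a map $H\mapsto X^{-1}HX^{-1}$.

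The second replacement is projection-free and has dimension-independent regret, but its decisions are only approximately feasible.

**Theorem 4.** Let $\delta\in[1/T,1)$ and let $\mathcal K$ be given by a LOO, with $\mathcal K+\delta R\mathcal B\subseteq R\mathcal B$. Suppose the conditions on the losses hold on $R\mathcal B$, and $n\ge(32C/\delta)^2\Lambda^2\rho\log^2(nT)$. There are algorithms that use $O(\rho n/\Lambda)$ space and play within distance $\delta R$ of $\mathcal K$. With probability at least $1-1/T$, they make $O(\Lambda^2\delta^{-4}\log T)$ LOO calls in total, and:

1. under Assumption 1, the bound of Theorem 1 holds with $\Lambda^{3/2}$ replaced by $\Lambda^{3/2}/\delta$;
2. under Assumption 2, the bound of Theorem 2 holds with its first term divided by $\delta^2$.

## 7 Discussion

We have shown that logarithmic regret on low-dimensional data is possible in the space of gradient descent, without storing the subspace spanned by the data.

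Several questions remain open. We have no lower bound for the tradeoff in Theorem 1, so $O(\rho\log T)$ regret in $O(n)$ space is not ruled out. For general sets we obtain exact feasibility or dimension-independent regret, but not both. Our algorithms are randomized, and their analysis assumes an oblivious adversary and exact arithmetic. Finally, we do not know whether the term proportional to $\Omega/n$ in Theorem 2 is needed.

## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- C. Boutsidis, A. Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. SIAM J. Matrix Anal. Appl., 2013.
- D. Garber, B. Kretzu. Projection-free online exp-concave optimization. COLT, 2023.
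- M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.
- R. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: randomized subspace Newton. NeurIPS, 2019.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
- J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
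- L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. COLT, 2013.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of Lemma 5

The treatment of the sketch follows Ghashami et al. (2016) and Luo et al. (2016). Write $F_t=F_{t-1}+z_tz_t^\top-D_t$ and $A_t=\lambda I+\gamma F_t$. Each $D_t$ is zero or a positive multiple of a projection of rank $2k$. So $D=\sum_tD_t$ satisfies $\|D\|\le\mathrm{Tr}(D)/(2k)$, and also $D\preceq\sum_tz_tz_t^\top$.

Splitting the trace between the optimal $Y$ and $Y^\perp$ gives $\mathrm{Tr}(D)\le k\|D\|+\Delta$, and hence $\mathrm{Tr}(D)\le2\Delta$. Therefore

$$\sum_t\|z_t\|_{A_t^{-1}}^2=\sum_t\mathrm{Tr}\Big(A_t^{-1}\Big(\frac{A_t-A_{t-1}}\gamma+D_t\Big)\Big)\le\frac{2k}\gamma\log(1+T)+\frac{2\Delta}\lambda.$$

Let $y$ be the final iterate. Sum Lemma 2, using $\lambda I\preceq A_t\preceq A_{t-1}+\gamma z_tz_t^\top$:

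$$\sum_t\big(\tilde r_t-\tfrac\gamma2\tilde r_t^2\big)\le\tfrac12\sum_t\|z_t\|^2_{A_t^{-1}}+\tfrac\lambda2\big(\|w\|^2-\|y-w\|^2\big)+\sum_t\big(\xi_t^\top w-\|\xi_t\|\big).\tag{7}$$

The middle term equals $\lambda y^\top w-\frac\lambda2\|y\|^2$, which is at most $\lambda y^\top w-\lambda\|y\|+\frac\lambda2$. This proves the main inequality.

The last step starts inside the unit ball. Comparing objective values shows that it moves by at most $2Z/\lambda\le2$. Thus $\|y\|\le3$ and $p\le\tau+3\lambda$.

Summing (2) gives $q=-\sum_t\big(z_t+\gamma F_t(y_{t+1}-y_t)\big)$, which lies in $\mathrm{span}\{z_t\}$. Finally, take $w=0$ in (7), so that $|\tilde r_t|\le Z$. This gives $\sum_t\|\xi_t\|\le2ZT$. ∎

## Appendix B. Proof of Theorem 2

Let $u$ be the best fixed point, let $\bar g_j=\sum_{t\in\text{phase }j}\nabla f_t(u)$, and set $V_j=\mathcal U+\mathrm{span}(e_j,\bar g_j)$. When phase $j$ starts, $\bar g_j$ has at most $T$ possible values, one for each ending time, and none depends on $\Pi_j$. By Fact 1 and a union bound over $T^3$ events, with probability at least $1-1/T$ every $\Pi_j$ embeds $V_j+\mathrm{span}(u,a_t)$ for every $t$. We work on this event.

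By Lemma 5 with $Z=GR$ and by (4), we have $p_j\le2\tau_j$ and $J=O(\Lambda^2\log T)$. Take $w_j$ from Lemma 4, and for $t$ in phase $j$ put $\eta_t=a_t^\top(E_jw_j-u)$. Lemma 1 and $\bar g_j\in V_j$ give

$$|\eta_t|\le2\varepsilon R\,\mathrm{dist}(a_t,\mathcal U),\qquad\sum_{t\in\text{phase }j}\ell_t'(a_t^\top u)\,\eta_t=0.\tag{8}$$

Let $\chi_t=\ell_t'(a_t^\top x_t)-\ell_t'(a_t^\top u)$. Since $\ell_t'$ is monotone and $\beta$-Lipschitz, integrating it between the two points gives $f_t(x_t)-f_t(u)\le r_t-\chi_t^2/(2\beta)$. Averaging this with (1),

$$f_t(x_t)-f_t(u)\le r_t-\tfrac{\gamma_0}4r_t^2-\tfrac1{4\beta}\chi_t^2.$$

With $\tilde r_t=g_t^\top(x_t-E_jw_j)$, we have

$$r_t=\tilde r_t+\ell_t'(a_t^\top u)\eta_t+\chi_t\eta_t,\qquad r_t^2\ge\tfrac12\tilde r_t^2-G^2\eta_t^2.$$

Using $\chi_t\eta_t-\chi_t^2/(4\beta)\le\beta\eta_t^2$, we obtain

$$f_t(x_t)-f_t(u)\le\tilde r_t-\tfrac\gamma2\tilde r_t^2+\ell_t'(a_t^\top u)\eta_t+(\beta+G/R)\eta_t^2.\tag{9}$$

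In phase $j$, the subspace $Y=\mathbb R\times\Pi_jP_j\mathcal U$ has dimension at most $k$. By the embedding property, $\mathrm{dist}(z_t,Y)^2\le2G^2R^2\,\mathrm{dist}(a_t,\mathcal U)^2/\Lambda$. Hence $\sum_j\Delta_j\le2G^2R^2\Omega/\Lambda$.

Sum (9) and apply (8), Lemma 5 and Lemma 4:

$$\mathcal R_T\le24\Lambda^2\lambda+J\Big(\frac\lambda2+\frac k\gamma\log(1+T)\Big)+\frac{2G^2R^2\Omega}{\Lambda\lambda}+4\varepsilon^2(\beta R^2+GR)\Omega.$$

Substituting $\lambda$, $\gamma$ and $\varepsilon$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Normalize $\min\phi=0$, attained at $x_0$. Let $h=\nabla\phi^*(\theta)$, and let $M$ be a square matrix with $MM^\top=\nabla^2\phi(h)^{-1}$. We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2).

- The Dikin ellipsoid $h+M\mathcal B$ lies in $\mathcal K$. In particular, $\|M\|\le R$.
- The conjugate $\phi^*$ is self-concordant on $\mathbb R^n$. Hence $\phi^*(\theta+v)\le\phi^*(\theta)+h^\top v+\|M^\top v\|^2$ whenever $\|M^\top v\|\le1/2$.
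- For $u^*\in\mathcal K$, the point $u=(1-1/T)u^*+x_0/T$ has $\phi(u)\le B:=\nu\log T$.

We compete with this $u$, where $u^*$ is the best fixed point. This costs at most $2GR$ in regret.

Let $\Lambda\le\rho$ be the largest power of two with $\varepsilon\le1/2$. If there is none, take $\Lambda=1$, in which case $\Pi$ is an isometry. In both cases $\rho m=O(n+\rho^2\log^2(nT))$. Partition the $n$ coordinates into $\Lambda$ groups of size at most $m$.

**The algorithm.** Start with $\theta_1=0$ and $\mu_1=24\Lambda^2GR$. In phase $j$:

1. Set $h=\nabla\phi^*(\theta_j/\mu_j)$, with the corresponding $M$. Draw a sketch $\Pi$ and, independently, a uniformly random group. Let $Q$ be the coordinate projection onto this group.
2. Run Algorithm 3 with $E=M\Pi^\top$, $\gamma=\gamma_0$, $\lambda=GR$ and $\tau_j=\mu_j/(8\Lambda^2)$. Whenever $z_s$ is linearly independent of the earlier $z$'s of the phase, store $z_s$ and $QM^\top g_s$.
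3. By Lemma 5, we can write $q=\sum_s\varsigma_sz_s$ over the stored rounds. Let $N=\sum_s\varsigma_sg_s$. This vector is not available, but $\tilde N=\Lambda M^{-\top}QM^\top N$ can be computed from the stored data.
4. Set $\theta_{j+1}=\theta_j+\tilde N$ and $\mu_{j+1}=\mu_j+p/(2B)$.

All slices are feasible, and the space is $O(n+\rho m)$. A phase that exhausts its budget multiplies $\mu_j$ by at least $1+1/(16\Lambda^2B)$. Since $\tau_1=3\lambda$, Lemma 5 gives $p\le2\tau_j$ and $J=O(\Lambda^2B\log T)$.

**Analysis.** Call a phase *good* if $\Lambda\|\Pi x\|^2\ge\|x\|^2/2$ on $M^\top\mathcal U$. This is determined when the phase starts, and it fails with probability at most $T^{-4}$.

In a good phase, $E^\top$ is injective on $\mathcal U$, so $u$ has a proxy $w$. Since $q=E^\top N$ and $N\in\mathcal U$, we have $q^\top w=N^\top(u-h)$. By (1) and Lemma 5 with $\Delta=0$, the regret of the phase is at most

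$$N^\top(u-h)-p+O\big(\gamma_0^{-1}\rho\log T\big).\tag{10}$$

The decisions in the phase, and hence $N$ and $p$, do not depend on $Q$. Goodness gives $\|M^\top N\|^2\le2\Lambda p^2$. Therefore

$$\mathbb E_Q\tilde N=N,\qquad\mathbb E_Q\|M^\top\tilde N\|^2\le2\Lambda^2p^2\le\frac{\mu_jp}2,\qquad\|M^\top\tilde N\|\le\sqrt2\Lambda^{3/2}p\le\frac{\mu_j}2.$$

Define $\Phi_j=\mu_j\phi^*(\theta_j/\mu_j)-\theta_j^\top u+\mu_jB$. It is nonnegative by the Fenchel–Young inequality, and $\Phi_1=\mu_1B$. Since $\phi\ge0$, the quantity $\mu\phi^*(\theta/\mu)$ is nonincreasing in $\mu$. Together with the second fact above, this gives

$$\mathbb E_Q\Phi_{j+1}\le\Phi_j+N^\top(h-u)+\frac p2+(\mu_{j+1}-\mu_j)B=\Phi_j-\big(N^\top(u-h)-p\big).$$

Sum (10) over the phases that precede the first phase that is not good. Their expected regret is at most $\mu_1B+O(\Lambda^2B\gamma_0^{-1}\rho\log^2T)$. The remaining rounds contribute at most $T^{-3}\cdot2GRT$ in expectation. Substituting $\Lambda\le\rho$ and $B=\nu\log T$ proves the theorem. ∎

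## Appendix D. Proof of Theorem 4

Let $\varrho=\delta R/2$. We use the approximately-feasible projection of Garber and Kretzu (2023, Section 3) in the Euclidean norm. Given $x\in\mathcal K$ and $v$ with $\|v-x\|\le2\varrho$, it returns $x'\in\mathcal K$ and $v'$ such that

$$\|v'-x'\|\le\varrho,\qquad\|v'-u\|\le\|v-u\|\quad\text{for all }u\in\mathcal K.$$

It uses $O(\delta^{-2})$ LOO calls and $O(n)$ space. The two displayed properties hold for any input $v$; the bound on $\|v-x\|$ affects only the number of calls.

**The algorithm.** Start from $h_1\in\mathcal K$ and a budget $\tau_1$, and maintain $\mu_j=4\Lambda^2\tau_j/\varrho^2$. Phase $j$ runs on the slice $(h_j,\varrho\Pi_j^\top)$, with a fresh sketch and budget $\tau_j$. Afterwards, set $\tilde N_j=\Lambda\Pi_j^\top q_j/\varrho$ and $\mu_{j+1}=\mu_j+p_j/(8R^2)$. Let $h_{j+1}$ be the point $v'$ returned for $v=h_j+\tilde N_j/\mu_j$. All decisions are within $2\varrho=\delta R$ of $\mathcal K$.

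**The analogue of Lemma 4.** Let $u$ be the best fixed point. Take $V_j=\mathcal U$ for item 1 and $V_j=\mathcal U+\mathrm{span}(\bar g_j)$ for item 2, and work on the embedding events used for Theorems 1 and 2, respectively. The values of $\tau_1$ chosen below ensure $\|q_j\|\le p_j\le2\tau_j$. Hence

$$\|\tilde N_j\|/\mu_j\le\varrho,\qquad\|\tilde N_j\|^2/(2\mu_j)\le p_j/4.$$

Apply Lemma 1 to $d=(u-h_j)/\varrho$, for which $\|d\|\le4/\delta$. Since $\varepsilon\sqrt\Lambda\le\delta/32$, we obtain a proxy $w_j$ with

$$\|w_j\|\le8\sqrt\Lambda/\delta,\qquad q_j^\top w_j\le\tilde N_j^\top(u-h_j)+p_j/4.$$

The projection property gives

$$\tilde N_j^\top(u-h_j)\le\tfrac{\mu_j}2\big(\|h_j-u\|^2-\|h_{j+1}-u\|^2\big)+p_j/4.$$

Also $\frac12(\mu_{j+1}-\mu_j)\|h_{j+1}-u\|^2\le p_j/4$. Telescoping $\frac{\mu_j}2\|h_j-u\|^2$ yields

$$\sum_j(q_j^\top w_j-p_j)\le\frac{32\Lambda^2\tau_1}{\delta^2}-\frac14\sum_jp_j.\tag{11}$$

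A phase that exhausts its budget multiplies $\tau_j$ by at least $1+\delta^2/(128\Lambda^2)$.

**Item 1.** Use Algorithm 1 with

$$\tau_1=\delta GR\sqrt{\rho/\Lambda},\qquad\gamma=\min\Big\{\frac{\gamma_0}2,\ \frac{\delta\sqrt{\rho/\Lambda^3}}{GR}\Big\}.$$

Here $\|z_t\|\le Z=\delta GR/\sqrt\Lambda$. Thus $\|o_j\|\le\sqrt\rho Z=\tau_1$ and $Z^2\|w_j\|^2\le64G^2R^2$. Lemma 3 and (11) give

$$\mathcal R_T+\frac14\sum_jp_j\le2GR+\frac\rho{2\gamma}\log(1+2\Lambda T)+\frac{32\Lambda^2\tau_1}{\delta^2}+J(\tau_1+64\gamma G^2R^2).$$

Since $\mathcal R_T\ge-2GRT$ and $J\le T$, every $p_j$ is at most $GR\cdot T^{O(1)}$. As $\tau_1\ge GR/T$, it follows that $J=O(\Lambda^2\delta^{-2}\log T)$. Substituting this back proves the regret bound.

**Item 2.** Use Algorithm 3 with $\gamma=\gamma_0/4$, $\lambda=GR\max\{1,\delta^2\sqrt{\Omega/\Lambda^3}\}$ and $\tau_1=3\lambda$. Lemma 5 again gives $J=O(\Lambda^2\delta^{-2}\log T)$.

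With $h_j+E_jw_j$ in place of $E_jw_j$, inequality (9) holds unchanged, and (8) holds with $4\varepsilon R$ in place of $2\varepsilon R$. Taking $Y=\Pi_j\mathcal U$ gives $\sum_j\Delta_j\le\delta^2G^2R^2\Omega/\Lambda$. By Lemma 5 and (11),

$$\mathcal R_T\le\frac{96\Lambda^2\lambda}{\delta^2}+J\Big(\frac\lambda2+\frac k\gamma\log(1+T)\Big)+\frac{\delta^2G^2R^2\Omega}{\Lambda\lambda}+16\varepsilon^2(\beta R^2+GR)\Omega,$$

which is the claimed bound.

In both cases there is one projection per phase, so the number of LOO calls is $O(J\delta^{-2})=O(\Lambda^2\delta^{-4}\log T)$. ∎
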